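# SILENT Without Empirical Processes: An Elementary Proof of the Corrected Bootstrap Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

SILENT, a test by Dunsche et al., decides from dependent timing measurements whether the quantiles of two distributions differ by more than a threshold $\Delta$. Its main theorem states that the false positive rate is asymptotically at most $\alpha$, with equality when all differences have size $\Delta$. The published argument goes through empirical processes and the functional delta method for the bootstrap.

We give a proof from a fourth-moment inequality and the central limit theorem for real-valued sums. The printed statement is false without further conditions. We prove all its conclusions for stationary $m$-dependent data with positive densities at the quantiles, provided that (1) the block length, which may be estimated, grows at a suitable rate, (2) the number of resamples grows, more slowly than $n^2$ if the test is studentized, (3) the relevant variances are positive, and (4) the variance filter stabilizes. Examples show that none of the four conditions can simply be deleted.

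## 1 Introduction

Execution times can reveal cryptographic secrets [9], and a developer who measures them needs a rule that separates leaks from noise. SILENT [4] is such a rule. It compares finitely many quantiles of two timing distributions and obtains its threshold from a block bootstrap. Its central guarantee is the bound on the type-1 error in Theorem 2 of [4]. Theorems 1 and 3 there describe the limit of the statistic and the power.

**Verifying the Guarantee.** The argument in [4] treats the empirical distribution function as a random element of a function space. It needs one functional limit theorem for the sample and another for the resamples, and transfers both to quantiles by Hadamard differentiability. The test itself involves only finitely many quantiles, which suggests a first question.

> **RQ1:** Can the guarantee be proved using only sums of bounded real random variables?

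It can. Apart from elementary probability, the only result we import is the scalar central limit theorem for $m$-dependent sequences. We cite no theorem about quantiles or about the bootstrap in the proof.

**Scope of the Guarantee.** The proofs in [4] concern a *plain* test, which has neither variance estimates nor a variance filter. The algorithm in [4] is a *studentized* test, which has both.

> **RQ2:** Under which conditions does the guarantee hold for each of these tests?

Assumption 2 gives sufficient conditions, and one proof covers both tests. Some conditions are unavoidable. For instance, the filter alone can raise a nominal level of $0.10$ to more than $0.14$ on independent data.

**High-Level Idea.** Up to ties, a quantile lies below $x$ exactly when enough observations lie below $x$. We apply this to the sample and two resamples *at once*, always at deterministic points near the true quantile. The joint distribution function of all these quantiles is then a probability about finitely many averages. The bootstrap is centered at a random point, but this centering is now just a subtraction carried out after taking the limit. Two resamples suffice because the variance of an average over resamples involves only pairs.

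**Contributions.**

- We prove the three guarantees of [4], corrected as in Assumption 2, without empirical processes, a functional delta method, or a Bahadur representation.
- The proof covers estimated block lengths of order $o_P(\sqrt n)$, the Monte Carlo threshold, and studentization with $o(n^2)$ resamples. The measurements need not have any moments.
- Under these assumptions, we find the limiting rejection rate at every point of the null hypothesis. It is either $0$ or $\alpha$.

## 2 Background

**Relevant Hypotheses.** We observe $Z_i=(X_i,Y_i)$ for $1\le i\le n$. Fix a finite set $K\subset(0,1)$ of quantile levels, $\Delta>0$, and $\alpha\in(0,1)$. Let $q_k^X,q_k^Y$ be the $k$-quantiles of the marginal distribution functions $F_X,F_Y$, and put $d_k=q_k^X-q_k^Y$. We test
$$H_0:\max_{k\in K}|d_k|\le\Delta\qquad\text{against}\qquad H_1:\max_{k\in K}|d_k|>\Delta .$$

**Quantiles.** The empirical $k$-quantile $\hat q$ of $n$ numbers is the order statistic of rank $\lceil nk\rceil$. If $nk$ is an integer, it is instead the mean of those of ranks $nk$ and $nk+1$. In either case, the empirical distribution function $\hat F$ satisfies
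$$\hat F(x)>k\ \Longrightarrow\ \hat q\le x\ \Longrightarrow\ \hat F(x)\ge k. \tag{1}$$

**Block Bootstrap.** The sample contains $n-\ell+1$ blocks of $\ell$ consecutive pairs. A resample joins $\lceil n/\ell\rceil$ of them, drawn uniformly with replacement [11, 12]. We draw $B$ resamples, independently given the data. We write $\mathbb E^*$ for expectation given the data.

**Sums of Random Variables.** We use the theorem of Hoeffding and Robbins [8]: if $(\xi_i)$ is a bounded, centered, strictly stationary, $m$-dependent real sequence, then $n^{-1/2}\sum_{i=1}^n\xi_i$ converges in distribution to $\mathcal N(0,\sum_{|h|\le m}\mathbb E\xi_0\xi_h)$. The variance may be zero.

For a sum $S$ of independent centered variables $\eta_u$, with $V=\sum\mathbb E\eta_u^2$ and $\Lambda=\sum\mathbb E\eta_u^4$, we also use
$$\mathbb ES^4\le 3V^2+\Lambda,\qquad \big|\mathbb Ee^{\mathrm iS}-e^{-V/2}\big|\le (V\Lambda)^{1/2}. \tag{2}$$
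The first bound follows by expanding the power. The second is Lindeberg's argument: by Taylor's formula, replacing $\eta_u$ with a centered normal variable of the same variance costs at most $\mathbb E|\eta_u|^3$. Sum these costs and apply Cauchy–Schwarz.

## 3 Shortcomings of Prior Work

**Imported Results.** The bootstrap step in [4] invokes Lemma 21.4 and Theorems 23.7 and 23.9 of [18]. Theorem 23.7 concerns the resampling of independent observations. To complete that route, one needs a functional limit theorem for the block bootstrap, such as [2]. A lighter route is that of Sharipov and Wendler [16], who treat a single quantile. Table 1 compares the three.

| | Route of [4] | Route of [16] | This paper |
|---|---|---|---|
| Imported for the sample | functional CLT | scalar CLT | scalar CLT |
| Imported for the resamples | functional bootstrap CLT | bootstrap CLT of [14] | nothing beyond (2) |
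| Passage to quantiles | functional delta method | two Bahadur representations | (1), applied jointly |
| Estimated block length | not analyzed | not analyzed | covered |
| Studentization | not analyzed | not analyzed | covered |

*Table 1: Ingredients of the three arguments.*

**Missing Conditions.** The printed guarantee can fail if the block length equals the fixed dependence range $m$, if $B$ is fixed, if a variance vanishes, or if the filter stays random in the limit. Appendix A gives an example of each. These examples concern the printed algorithm, and we make no claim about its software implementation.

**Normalization.** The continuous-data algorithm in [4] omits a factor $\sqrt n$ that appears in the proofs there. We include it, since the level can otherwise be exceeded (Appendix A). We also correct the limit in Theorem 1 of [4]. Its covariances must be those of indicators rather than of the measurements, and a studentized statistic needs a studentized limit.

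## 4 The Test and Its Guarantees

The first assumption is implied by the hypotheses of [4].

**Assumption 1.** The sequence $(Z_i)_{i\in\mathbb Z}$ is strictly stationary and $m$-dependent, meaning that $(Z_i)_{i\le t}$ and $(Z_i)_{i>t+m}$ are independent for each $t$. For $W\in\{X,Y\}$ and $k\in K$, the function $F_W$ has a positive derivative $f_W(q_k^W)$ at $q_k^W$.

Put
$$\psi_k(x,y)=\frac{k-\mathbf 1\{x\le q_k^X\}}{f_X(q_k^X)}-\frac{k-\mathbf 1\{y\le q_k^Y\}}{f_Y(q_k^Y)} .$$
Let $G=(G_k)_{k\in K}$ be centered Gaussian with covariances $\sum_{|h|\le m}\mathbb E\psi_k(Z_0)\psi_{k'}(Z_h)$. Write
$$\sigma_k^2=\operatorname{Var}G_k,\qquad H_k=\operatorname{sign}(d_k)G_k,\qquad A=\{k\in K:|d_k|\ge\Delta\}.$$

**Maximum Test.** Let $d_k^0$ be the difference of the empirical $k$-quantiles in the sample, and let $d_k^b$ be the same difference in resample $b$. Set
$$T_k=\sqrt n\,(|d_k^0|-\Delta),\qquad R_k^b=\sqrt n\,(|d_k^b|-|d_k^0|)\quad(1\le b\le B).$$
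For the *studentized test*, $\hat\sigma_k^2$ is the sample variance of $R_k^1,\dots,R_k^B$, and we put $\tau_k=\sigma_k$. For the *plain test*, $\hat\sigma_k=\tau_k=1$. The levels are filtered and then selected by
$$K_{sub}=\Big\{k:\hat\sigma_k^2<\frac5{|K|}\sum_{k'\in K}\hat\sigma_{k'}^2\Big\},\qquad K_{sub}^{max}=\{k\in K_{sub}:T_k\ge-\kappa_n\hat\sigma_k\}.$$
The choice in [4] is $\kappa_n=30(\log n)^{3/4}$. Any sequence with $\kappa_n\to\infty$ and $\kappa_n=o(\sqrt n)$ will do.

The test rejects if
$$\hat Q_{max}:=\max_{k\in K_{sub}^{max}}T_k/\hat\sigma_k>c^*_{1-\alpha},$$
where $c^*_{1-\alpha}$ is the $\lfloor(1-\alpha)B\rfloor$-th smallest of the $B$ numbers $\max_{k\in K_{sub}^{max}}R_k^b/\hat\sigma_k$. An empty maximum is $-\infty$, in which case the test does not reject.

**Assumption 2.** As $n\to\infty$:

- **(a)** The block length is either deterministic with $\ell=o(n)$, or a function of the data with $\ell=o_P(\sqrt n)$. In both cases $m/\ell\to0$ in probability, which is automatic if $m=0$.
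- **(b)** $B\to\infty$. For the studentized test, also $B=o(n^2)$.
- **(c)** $\sigma_k>0$ for $k\in A$.
- **(d)** There is a fixed set $K_0$ with $\mathbb P(K_{sub}\cap A=K_0)\to1$.

For the plain test, (d) always holds with $K_0=A$. For the studentized test, Lemma 3 shows that (d) follows from the other assumptions if $|K|\le4$, or if no $\sigma_k^2$ with $k\in A$ lies in the interval
$$\Big[\frac5{|K|}\sum_{k':\,d_{k'}\ne0}\sigma_{k'}^2,\ \ \frac5{|K|}\sum_{k'\in K}\sigma_{k'}^2\Big].$$
When no $d_k$ vanishes, this excludes only an exact tie with the cutoff of the filter.

### 4.1 Analysis under the Null Hypothesis

All three theorems below apply to both tests. Their proofs are in Appendix B.

**Theorem 1 (Limit of the statistic).** *Under Assumptions 1 and 2 and $H_0$,*
$$\hat Q_{max}\xrightarrow{d}M:=\max_{k\in K_0}H_k/\tau_k .$$
*For the plain test, Assumption 2 is not needed.*

**Theorem 2 (Level).** *Under Assumptions 1 and 2 and $H_0$,*
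$$\lim_{n\to\infty}\mathbb P(\hat Q_{max}>c^*_{1-\alpha})=\begin{cases}\alpha,&K_0\ne\emptyset,\\0,&K_0=\emptyset.\end{cases}$$
*In particular, the limit is at most $\alpha$, and it equals $\alpha$ if $|d_k|=\Delta$ for every $k\in K$.*

### 4.2 Analysis under the Alternative Hypothesis

**Theorem 3 (Power).** *Let Assumptions 1 and 2 hold, and suppose that $|d_{k_0}|>\Delta$ for some $k_0\in K_0$. For the plain test, this last condition is exactly $H_1$. Then*
$$\frac{\hat Q_{max}}{\sqrt n}\xrightarrow{P}\max_{k\in K_0}\frac{|d_k|-\Delta}{\tau_k}>0\qquad\text{and}\qquad\mathbb P(\hat Q_{max}>c^*_{1-\alpha})\to1 .$$

With $\Phi$ the standard normal distribution function, the power formula of [4] reads $\Phi\big(\sqrt n(|d_{k_0}|-\Delta)/\sigma_{k_0}-\Phi^{-1}(1-\alpha)\big)+o(1)$. It follows from Theorem 3, because for a fixed alternative both it and the power tend to one.

The requirement $k_0\in K_0$ is needed. If the filter removes every violating level, the proof of Theorem 2 gives a limiting power of at most $\alpha$.

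## 5 Related Work

**Quantiles and the Bootstrap.** Deriving the normal limit of a quantile from (1) is classical [15, Section 2.3.3]. Ghosh [5] used the same inversion to obtain a Bahadur representation. The work closest to ours is [16], which extends Ghosh's method to the circular block bootstrap. Sun and Lahiri [17] and Kuffner, Lee and Young [10] prove consistency of block bootstrap distribution and variance estimators for a quantile. These three papers allow strong mixing, which is more general than $m$-dependence.

**Borrowed Techniques.** Moment calculations for block means go back to Künsch [11] and Liu and Singh [12]. The reduction to two resamples is Hoeffding's idea [7], developed for the bootstrap by Bücher and Kojadinovic [1]. Ghosh, Parr, Singh and Babu [6] use tail bounds to control the bootstrap variance of a quantile. They also show that the exact bootstrap variance can be inconsistent for very heavy tails, which is why we bound $B$. Estimating the set on which a maximal difference is attained is the approach of Dette, Kokot and Aue [3]. Our contribution is to combine these devices into a direct proof for SILENT and to identify conditions under which its guarantee holds.

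## 6 Conclusion

Under Assumptions 1 and 2, the guarantees of SILENT follow from one finite-dimensional limit for the sample and two resamples. The fourth-moment bound behind this limit also handles the estimated block length and the estimated variances.

**Future Work.** We do not claim that the upper bounds on $\ell$ and $B$ are sharp, or that every violation of (d) breaks the level. The block length selector [13] used in [4] aims at order $n^{1/3}$, which is within the range of (a), but we have not shown that it satisfies (a) for every process. Like the theorems of [4], ours do not cover discrete measurements.

## Appendix A. Illustration of the Conditions

Each example satisfies $H_0$ and the distributional hypotheses of [4]. The examples use Appendix B, which does not depend on them. Let $\alpha=0.1$ and $p=1-\sqrt{0.9}$. Define $z$ and $c$ by $\Phi(z)=0.9$ and $\Phi(c)=1-p$.

**Fixed Block Length.** Let $X_i=\varepsilon_i+\varepsilon_{i+1}$ with independent standard normal $\varepsilon_i$, and let $(Y_i+\Delta)$ be an independent copy of $(X_i)$. Take $K=\{1/2\}$ and $\ell=m=1$. Neighboring indicators $\mathbf 1\{X_i\le0\}$ have correlation $\frac2\pi\arcsin\frac12=\frac13$. The proof of Lemma 1 now gives the resamples the variance $v_1$, which omits this correlation and is $3/5$ of the correct value. The rejection rate tends to $1-\Phi(z\sqrt{3/5})\approx0.16$.

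**Fixed Number of Resamples.** Take the plain test with independent data, $\ell=1$, and a single level with $d_k=\Delta$ and $\sigma_k>0$. The proof of Lemma 2 works for any fixed number of resamples, so the rank of $T_k$ among $T_k,R_k^1,\dots,R_k^B$ becomes uniform. The rejection rate tends to $1-\lfloor(1-\alpha)B\rfloor/(B+1)>\alpha$.

**Zero Variance.** If $Y_i=X_i-\Delta$, then all $T_k$ and $R_k^b$ vanish. The studentized test is undefined. The plain test never rejects, although all differences equal $\Delta$.

**Unstable Filter.** Take the studentized test with $\ell=1$, and let all $X_i$ and $Y_i$ be independent. Use six levels $k_1<\dots<k_6$, with $k_2=1/2$ and differences $\Delta,\Delta,0,\Delta/2,\Delta/2,\Delta/2$. Give both densities the same value $f_i$ at their $k_i$-quantiles. The variances $\sigma_{k_i}^2=2k_i(1-k_i)/f_i^2$ can then be chosen freely. For $i<i'$, the variables $U_i=G_{k_i}/\sigma_{k_i}$ have correlation $\sqrt{k_i(1-k_{i'})/(k_{i'}(1-k_i))}$.

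For standard normal $U$, let $\nu(x)=\operatorname{Var}|x+U|$. This even function increases strictly for $x>0$, since
$$\nu'(x)=2\operatorname{Cov}\big(|x+U|,\operatorname{sign}(x+U)\big)=2\operatorname{Cov}\big(|x+U|,\tanh(x|x+U|)\big)>0 .$$
Set $\sigma_{k_2}^2=5(4+\nu(c))$, and set the other five variances to one.

In the notation of Lemma 2, $R_{k_3}^b=|D_{k_3}^0+D_{k_3}^b|-|D_{k_3}^0|$. By the proof of Lemma 3, the sample standard deviation of the numbers $|x+D_{k_3}^b|$ tends in probability to $\sqrt{\nu(x)}$. It is 2-Lipschitz in $x$, so the convergence is uniform on compact sets. Hence $\hat\sigma_{k_3}^2=\nu(D_{k_3}^0)+o_P(1)$.

In the limit, the filter therefore always keeps $k_1$, and it keeps $k_2$ exactly when $|U_3|>c$. Apply the threshold step of Appendix B to $\{k_1\}$ and to $\{k_1,k_2\}$. The rejection rate tends to
$$\mathbb P(|U_3|<c,\ U_1>z)+\mathbb P(|U_3|>c,\ \max(U_1,U_2)>c'),$$
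where $c'$ is the $0.9$-quantile of $\max(U_1,U_2)$. As $k_1\downarrow0$ and $k_3\downarrow1/2$, the correlation of $U_1,U_2$ tends to zero, that of $U_2,U_3$ tends to one, and $c'\to c$. The rate thus approaches $0.1(1-2p)+p+p^2\approx0.144$, so it exceeds $0.14$ for suitable fixed levels.

**Missing Factor $\sqrt n$.** Computing $\hat\sigma_k$ from unscaled replicates, as printed in [4], amounts to taking $\kappa_n=30(\log n)^{3/4}/\sqrt n\to0$. Keep only $k_1$ and $k_2$ in the preceding example. In the limit, $k_i$ is selected exactly when $U_i>0$. As $k_1\downarrow0$, the limiting rejection rate approaches $0.1+\frac14-(\frac12-p)^2\approx0.149$.

## Appendix B. Proofs

Assumptions 1 and 2(a, b) are in force throughout, and $n$ is large. If $\ell$ depends on the data, choose integers $L_n=o(\sqrt n)$ with $\mathbb P(\ell>L_n)\to0$ and replace $\ell$ by $\min(\ell,L_n)$. This changes the test only on an event of vanishing probability. In both cases of (a), $\ell$ now takes values in a deterministic set $\mathcal L_n$ with
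$$\sum_{l\in\mathcal L_n}l=o(n). \tag{3}$$

### B.1 Averages

Let $g$ range over measurable functions that are bounded by a fixed constant and satisfy $\mathbb Eg(Z_0)=0$. Constants $C$ do not depend on $n$, $g$ or the block length. Split the indices into residue classes modulo $m+1$. The observations within a class are independent, so (2) gives, for deterministic weights,
$$\mathbb E\Big(\sum_iw_ig(Z_i)\Big)^4\le C\Big(\sum_iw_i^2\Big)^2. \tag{4}$$

Let $\bar g^0$ be the mean of $g$ over the sample and $\bar g^b$ its mean over resample $b$. Put
$$S^0(g)=\sqrt n\,\bar g^0,\qquad S^b(g)=\sqrt n\,(\bar g^b-\bar g^0)\quad(b\ge1),\qquad v(g)=\sum_{|h|\le m}\mathbb Eg(Z_0)g(Z_h).$$

**Lemma 1.** *Uniformly in $g$, we have $\mathbb ES^b(g)^4\le C$ for all $b\ge0$, and*
$$\mathbb E\big|\mathbb E^*e^{\mathrm iS^1(g)}-e^{-v(g)/2}\big|\to0 .$$

*Proof.* First fix a block length $l\in\mathcal L_n$. Put $N=n-l+1\ge n/2$ and $r=\lceil n/l\rceil$. Let $a_1,\dots,a_N$ be the means of $g$ over the blocks, and let $\mu=N^{-1}\sum_s a_s$ and $u=N^{-1}\sum_s a_s^2$. Given the data, $S^1(g)$ is a constant $\beta_l$ plus a sum of $r$ independent centered terms. This constant and the quantities in (2) are
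$$\beta_l=\sqrt n\,(\mu-\bar g^0),\qquad V_l=\frac n{rl}\,(lu-l\mu^2),\qquad\Lambda_l\le\frac{16n^2}{r^3N}\sum_sa_s^4 .$$
We make three estimates with (4).

- We have $\mathbb Ea_s^4\le C/l^2$, so $\mathbb E\Lambda_l\le Cl/n$.
- Write $\mu=\sum_i w_ig(Z_i)$, where $0\le w_i\le1/N$ and $\sum w_i=1$. Then $\sum w_i^2\le1/N$ and $\sum(w_i-1/n)^2\le1/N-1/n\le2l/n^2$. Hence $\mathbb E(l\mu^2)^2+\mathbb E\beta_l^4\le Cl^2/n^2$.
- The variables $la_s^2$ have variance at most $C$ and mean $v_l=\sum_{|h|\le m}(1-|h|/l)_+\,\mathbb Eg(Z_0)g(Z_h)$. Two of them are independent if their indices differ by at least $l+m$. Hence $\mathbb E(lu-v_l)^2\le Cl/n$.

Since $|v_l|\le C$ and $0\le1-n/(rl)\le l/n$, it follows that
$$e_l:=\beta_l^4+(V_l-v_l)^2+\Lambda_l\qquad\text{satisfies}\qquad\mathbb Ee_l\le Cl/n .$$
For the actual block length, $e_\ell\le\sum_{l\in\mathcal L_n}e_l$, so $\mathbb Ee_\ell\to0$ by (3). Also $|v_\ell-v(g)|\le Cm/\ell$, which tends to zero in mean. By (2),
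$$\mathbb E^*S^1(g)^4\le8(\beta_\ell^4+3V_\ell^2+\Lambda_\ell),$$
$$\big|\mathbb E^*e^{\mathrm iS^1(g)}-e^{-v(g)/2}\big|\le|\beta_\ell|+(V_\ell\Lambda_\ell)^{1/2}+|V_\ell-v(g)| .$$
Taking expectations proves both claims for the resamples. The moment bound for $b=0$ is (4). ∎

### B.2 Quantiles

Define the vectors $D^0=\sqrt n\,(d^0-d)$ and $D^b=\sqrt n\,(d^b-d^0)$ for $b\ge1$.

**Lemma 2.** *$(D^0,D^1,D^2)$ converges in distribution to three independent copies of $G$.*

*Proof.* For $j=(W,k)\in\{X,Y\}\times K$, write $k_j=k$, $F_j=F_W$, $q_j=q_k^W$ and $f_j=f_W(q_j)$. Let $F_j^b$ and $q_j^b$ be the empirical versions, with $b=0$ for the sample. Let $g_{j,x}(Z_i)=\mathbf 1\{W_i\le x\}-F_j(x)$ and $g_j=g_{j,q_j}$.

Fix nonzero numbers $t_j^b$ for $b=0,1,2$. Put $x_j^b=q_j+t_j^b/\sqrt n$ and $g_j^b=g_{j,x_j^b}$. Since $F_j$ is continuous at $q_j$, we have $g_j^b(Z_0)\to g_j(Z_0)$ in $L^2$.

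For each $b$, let $h_b$ be a linear combination of the $g_j^b$ with fixed coefficients. Condition on the data, apply Lemma 1 to each resample, and then apply the Hoeffding–Robbins theorem to the sample. In this last step $g_j^0$ may be replaced by $g_j$, because
$$\mathbb ES^0(g_j^b-g_j)^2\le(2m+1)\,\mathbb E(g_j^b-g_j)(Z_0)^2\to0. \tag{5}$$
The result is
$$\mathbb E\exp\Big(\mathrm i\sum_{b=0}^2S^b(h_b)\Big)=\exp\Big(-\frac12\sum_{b=0}^2v(h_b)\Big)+o(1).$$
As $v$ is continuous in $L^2$, the three vectors $(S^b(g_j^b))_j$ converge jointly to independent centered Gaussian vectors $\Gamma^b$. Each has covariances $\sum_{|h|\le m}\mathbb Eg_j(Z_0)g_{j'}(Z_h)$. By (5) and the differentiability of $F_j$ at $q_j$, jointly in $j$ and $b$,
$$\sqrt n\,\big(F_j^b(x_j^b)-k_j\big)\xrightarrow{d}\Gamma_j^0+\mathbf 1_{b>0}\Gamma_j^b+f_jt_j^b .$$
No coordinate of this limit has an atom at zero, since $t_j^b\ne0$. The strict and weak inequalities in (1) therefore have the same limiting probability, and
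$$\mathbb P\Big(\sqrt n\,(q_j^b-q_j)\le t_j^b\ \ \forall j,b\Big)\to\mathbb P\Big(-\frac{\Gamma_j^0+\mathbf 1_{b>0}\Gamma_j^b}{f_j}\le t_j^b\ \ \forall j,b\Big).$$
This holds for a dense set of points $t$, so the quantiles converge jointly in distribution. Subtracting the sample quantiles from the resample quantiles cancels $\Gamma^0$. Subtracting the $Y$-coordinates from the $X$-coordinates then gives the claim. ∎

**From Two Resamples to $B$.** Let $\varphi$ be bounded, measurable and almost surely continuous at $G$, and put $\varphi_0=\varphi-\mathbb E\varphi(G)$. The resamples are exchangeable, so Lemma 2 gives
$$\mathbb E\Big(\frac1B\sum_{b=1}^B\varphi(D^b)-\mathbb E\varphi(G)\Big)^2\le\frac CB+\big|\mathbb E\varphi_0(D^1)\varphi_0(D^2)\big|\to0. \tag{6}$$

Put $R_k^0=\sqrt n\,(|d_k^0|-|d_k|)$. For $k\in A$, the numbers $d_k^0,d_k^1,d_k^2$ have the sign of $d_k$ with probability tending to one. On that event, $R_k^b=\operatorname{sign}(d_k)D_k^b$ for $b=0,1,2$. Thus Lemma 2, and with it (6), also holds with $(R_k^b)_{k\in A}$ and $(H_k)_{k\in A}$ in place of $D^b$ and $G$.

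### B.3 Variances

This step is needed only for the studentized test.

**Lemma 3.** *For the studentized test, $\hat\sigma_k\le\sigma_k+o_P(1)$ for every $k$, and $\hat\sigma_k\to\sigma_k$ in probability if $d_k\ne0$.*

*Proof.* Choose $\delta,\eta>0$ such that $|F_j(q_j+x)-k_j|\ge\eta|x|$ for all $j$ and $|x|\le\delta$, and such that $2\delta<|d_k|$ whenever $d_k\ne0$. Let $0<t\le\delta\sqrt n$. If $\sqrt n\,|q_j^b-q_j|>t$, then (1) forces $\sqrt n\,|F_j^b-F_j|\ge\eta t$ at one of the two points $q_j\pm t/\sqrt n$. Lemma 1 and Markov's inequality give
$$\mathbb P\big(\sqrt n\,|q_j^b-q_j|>t\big)\le Ct^{-4}. \tag{7}$$

Let $\Omega_n$ be the event that $|q_j^b-q_j|\le\delta$ for all $j$ and all $0\le b\le B$. By (7), its complement has probability at most $C(B+1)/n^2\to0$. Integrating (7) gives $\mathbb E[|D_k^b|^3\mathbf 1_{\Omega_n}]\le C$.

Now let $\varphi$ be continuous with at most quadratic growth. Clipping $\varphi$ to $[-L,L]$ changes $\mathbf 1_{\Omega_n}B^{-1}\sum_{b=1}^B\varphi(D_k^b)$ by at most $C/\sqrt L$ in $L^1$. Apply (6) to the clipped function and let $L\to\infty$. This shows that $B^{-1}\sum_{b=1}^B\varphi(D_k^b)\to\mathbb E\varphi(G_k)$ in probability.

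Take $\varphi(x)=x$ and $\varphi(x)=x^2$. The first claim follows from $|R_k^b|\le|D_k^b|$. The second follows because, if $d_k\ne0$, then $R_k^b=\operatorname{sign}(d_k)D_k^b$ for all $b$ on $\Omega_n$. ∎

### B.4 Proof of Theorems 1–3

We now also use Assumption 2(c, d). For both tests, $\hat\sigma_k=O_P(1)$ for all $k$, and $\hat\sigma_k\to\tau_k>0$ in probability for $k\in A$.

**The Selected Levels.** We have
$$T_k=\sqrt n\,(|d_k|-\Delta)+R_k^0,\qquad|R_k^0|\le|D_k^0|=O_P(1). \tag{8}$$
If $k\notin A$, then $T_k/\sqrt n$ has a negative limit while $\kappa_n\hat\sigma_k/\sqrt n\to0$ in probability. If $k\in A$, then $T_k\ge R_k^0$ while $\kappa_n\hat\sigma_k\to\infty$ in probability. Hence $K_{sub}^{max}=K_{sub}\cap A=K_0$ with probability tending to one. If $K_0$ is empty, this proves Theorems 1 and 2. Assume from now on that it is not.

**The Threshold.** The distribution function $\Psi$ of $M=\max_{k\in K_0}H_k/\tau_k$ is continuous, because each of these $H_k$ is nondegenerate. The support of $M$ is an interval, since it is the closure of a continuous image of the linear space supporting $H$. Thus there is a unique $c_{1-\alpha}$ with $\Psi(c_{1-\alpha})=1-\alpha$.

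Let $\hat\Psi(x)$ be the fraction of resamples with $R_k^b\le x\hat\sigma_k$ for all $k\in K_0$. With probability tending to one, $\hat\Psi$ is the empirical distribution function of the bootstrap maxima. For fixed $x$ and $\varepsilon>0$, each $x\hat\sigma_k$ lies between $(x-\varepsilon)\tau_k$ and $(x+\varepsilon)\tau_k$ with probability tending to one. Applying (6) for $R^b$ to the indicators of the two resulting orthants gives
$$\Psi(x-\varepsilon)-o_P(1)\le\hat\Psi(x)\le\Psi(x+\varepsilon)+o_P(1).$$
So $\hat\Psi(x)\to\Psi(x)$ in probability. Taking $x$ on either side of $c_{1-\alpha}$ shows that $c^*_{1-\alpha}\to c_{1-\alpha}$ in probability.

**The Null Hypothesis.** Under $H_0$, (8) gives $T_k=R_k^0$ for $k\in K_0$. Hence $\hat Q_{max}\xrightarrow{d}M$, which is Theorem 1. For the plain test, $\hat Q_{max}$ does not involve $\ell$ or $B$, and this conclusion did not use (c), so Assumption 1 suffices.

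By Slutsky's lemma,
$$\mathbb P(\hat Q_{max}>c^*_{1-\alpha})\to\mathbb P(M>c_{1-\alpha})=\alpha .$$
If all $|d_k|$ equal $\Delta$, then $A=K$. In that case $K_0$ is indeed nonempty, because all $\hat\sigma_k$ are positive with probability tending to one, and then the smallest of them passes the filter. This proves Theorem 2.

**The Alternative.** Dividing (8) by $\sqrt n\,\hat\sigma_k$ and maximizing over $K_0$ gives the limit of $\hat Q_{max}/\sqrt n$ in Theorem 3. This limit is positive and $c^*_{1-\alpha}=O_P(1)$, so the rejection probability tends to one. ∎
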